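# The Worst-Case Gain of a Minibatch Proximal Step is Linear in the Batchsize for Sharp Convex Functions

Claude

*Autonomous unpublished manuscript*

## 1 Literature Review

| Convergence | $g(t)$ | Sufficient in [1] | Necessary and sufficient$^\dagger$ (this paper) |
|---|---|---|---|
| Linear | $36^t$ | $T^3$ | $T$ |
| Super-linear | $(t+1)^t$ | $o((T\log T)^5)$ | $T^2$ |
| Super-linear | $2^{t^2}$ | $T^2\,16^T$ | $T\,2^T$ |

Table 1: Order of the number of samples, in units of $\kappa^2=(L/\mu)^2$, for dividing the distance to the solution set by $g(T)$ with constant probability. In [1], $T$ counts restart stages. In the last column it counts every proximal step.

$\dagger$: in the dimension-free oracle model of Section 2, for $\kappa\ge36$. Sufficiency is up to a factor $\log T$.

On a sharp convex function, the deterministic proximal point method terminates after one sufficiently long step [2]. With single samples, geometric step decay converges linearly [3]. The note [1] explores the ground between these two facts. It prescribes a growth function $g$, shows that a stage with $u$ samples multiplies the distance by $O(\kappa/\sqrt u)$, and minimizes the total number of samples under this estimate. This optimizes one particular upper bound. We ask for the quantity behind it.

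*If only $T$ minibatch proximal steps may be taken, how many samples are needed to go from distance $R$ to distance $\varepsilon$?*

For Lipschitz convex losses with $\kappa\ge36$ and $(R/\varepsilon)^{1/T}\ge36$, the dimension-free answer is of order

$$\kappa^2\,T\,(R/\varepsilon)^{1/T},$$

up to a factor $\log T$ in the upper bound. That factor disappears if the distance of each iterate to the solution set is reported.

The main result is the lower bound. It covers every randomized method that accesses the losses through minibatch proximal steps and keeps its proximal centers in a ball of arbitrary, dimension-independent radius. Stepsizes, batchsizes, momentum and averaging may all be adaptive. The bound holds even for interpolation problems. The hard problems are high-dimensional and have many minimizers, so it makes no claim about fixed dimension or unique minimizers.

The closest earlier lower bounds measure other things. Those of [4] for interpolation problems count samples and do not charge for taking few steps. Those of [5] concern proximal steps on one component of a finite sum at a time. Here a whole batch is minimized jointly, and the same step on the population objective would solve the problem at once. Our construction makes the minibatch step collapse to a resolvent step on a quadratic, with parameter $O(m/\kappa^2)$ whatever the stepsize. It borrows two devices: coordinates that a sample fails to see [6, 7], and the reduction of adaptive algorithms to block Krylov methods by rotation invariance [8].

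The upper bound in expectation is a short consequence of the stability analysis in [6, 9, 10]. For tails, the general bound of [11] corresponds to a contraction factor $\kappa^2\log m\log(1/\delta)/m$; see [12] for the removal of $\log m$. For $m\gtrsim\kappa^2\log(1/\delta)$ we obtain $(\kappa^2+\kappa\log(1/\delta))/m$, by a reweighting argument related to the selection arguments of [13].

## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. The problem is

$$\min_{x\in\mathcal X}\quad f(x):=\mathbb E_\xi[f(x,\xi)].$$

**Assumption 1.** Each step draws a fresh i.i.d. batch $S=(\xi_1,\dots,\xi_m)$. We write $f(x,S)=\frac1m\sum_i f(x,\xi_i)$, and similarly for other functions of $\xi$.

**Assumption 2.** Each $f(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $f$ is finite.

**Assumption 3.** The solution set $\mathcal X^*$ is nonempty, and

$$f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal X^*)\quad\text{for all }x\in\mathcal X,\qquad \kappa:=L/\mu\ge1.$$

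**Assumption 4.** A point $x_0\in\mathcal X$ with $\operatorname{dist}(x_0,\mathcal X^*)\le R$ is given.

A *call* specifies a center $z\in\mathbb R^d$, a stepsize $\alpha>0$ and a batchsize $m\ge1$. The oracle draws $S$ and returns

$$x_S=\arg\min_{x\in\mathcal X}\Big\{f(x,S)+\frac1{2\alpha}\|x-z\|^2\Big\}.$$

A *method* knows $\mathcal X,x_0,L,\mu,R$. Its calls and its output $\hat x$ are arbitrary measurable functions of the earlier answers and a random seed. It is *$B$-bounded* if all its centers lie within distance $BR$ of $x_0$. The oracle has *distance feedback* if it also reports $\operatorname{dist}(x_S,\mathcal X^*)$.

We use three known facts.

- **(F1)** Replacing one sample of $S$ moves $x_S$ by at most $c:=2\alpha L/m$. Consequently $\mathbb E[f(x_S)-f(x_S,S)]\le Lc$ [6, 10].
- **(F2)** Every subgradient of $f$ at $p$ is the mean of a measurable selection of $\partial f(p,\xi)$ [14].
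- **(F3)** The average $\bar a$ of $m$ independent centered vectors of norm at most $b$ satisfies $\mathbb P(\|\bar a\|\ge u)\le2e^{-mu^2/(2b^2)}$ [15, Theorem 3.5].

## 3 Convex Optimization

### 3.1 One Proximal Step per Restart

**Lemma 1** *Let $z\in\mathcal X$, let $r>0$ with $\operatorname{dist}(z,\mathcal X^*)\le r$, and put $D=\operatorname{dist}(x_S,\mathcal X^*)$.*

*(a) If $\alpha=\dfrac{2mr}{\mu(m+8\kappa^2)}$, then $\mathbb E D\le\dfrac{r}{1+m/(8\kappa^2)}$.*

*(b) If $\alpha=8r/\mu$, $\delta\in(0,1)$ and $m\ge512\kappa^2\ln(1/\delta)$, then with probability at least $1-\delta$,*

$$D\le\frac{16\kappa\,(40\kappa+\log_2(1/\delta))}{m}\,r.$$

**Proof** Let $p$ be the projection of $z$ onto $\mathcal X^*$.

(a) We have $\|x_S-p\|\ge D$ and $\|x_S-z\|\ge\big|\|z-p\|-D\big|$. Strong convexity of the subproblem therefore gives

$$f(x_S,S)-f(p,S)\le\frac{\|z-p\|^2-\|x_S-z\|^2-\|x_S-p\|^2}{2\alpha}\le\frac{rD-D^2}{\alpha}.$$

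Take expectations and use (F1), sharpness and Jensen's inequality:

$$(\mathbb ED)^2+(\alpha\mu-r)\,\mathbb ED\le 2\alpha^2L^2/m.$$

For the stated $\alpha$, the positive root of the corresponding equation is $r/(1+m/(8\kappa^2))$.

(b) By (F2), choose $f'(p,\xi)\in\partial f(p,\xi)$ with $\langle\mathbb Ef'(p,\xi),x-p\rangle\ge0$ on $\mathcal X$. Define

$$a(\xi)=f'(p,\xi)-\mathbb Ef'(p,\xi),\qquad h(x,\xi)=f(x,\xi)-f(p,\xi)-\langle a(\xi),x-p\rangle.$$

The function $h(\cdot,\xi)$ is $3L$-Lipschitz and nonnegative on $\mathcal X$, and its mean is $f-f^*$. By continuity and separability, it almost surely vanishes on all of $\mathcal X^*$.

Let $q$ be the projection of $x_S$ onto $\mathcal X^*$. Optimality of $x_S$ and the inequality $\langle p-q,x_S-q\rangle\le0$ give

$$f(x_S,S)-f(q,S)\le\frac{\langle z-x_S,x_S-q\rangle}{\alpha}\le\frac{rD-D^2}{\alpha}.$$

Put $U=[\|a(S)\|-\mu/8]_+$. Since $h(q,S)=0$ and $r/\alpha=\mu/8$,

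$$h(x_S,S)\le\Big(\frac\mu4+U\Big)D-\frac{D^2}\alpha\le\frac\mu4D+\frac\alpha4U^2.\tag{1}$$

Integrating (F3) with $b=2L$ gives $\mathbb EU^2\le\frac{16L^2}{m}e^{-m/(512\kappa^2)}$, so $\frac\alpha4\mathbb EU^2\le2Lc\delta$.

Now introduce the weight

$$W(S)=\min\big\{1/\delta,\ 2^{[D-40\kappa c]_+/c}\big\}\in[1,1/\delta].$$

Let $S^i$ be $S$ with $\xi_i$ replaced by an independent sample $\xi'$. By (F1), $W(S^i)\le2W(S)$. Exchanging $\xi_i$ with $\xi'$ and using $h\ge0$,

$$\mu\,\mathbb E[WD]\le\mathbb E[W(S)h(x_S,\xi')]=\mathbb E[W(S^i)h(x_{S^i},\xi_i)]\le2\,\mathbb E\big[W(S)(h(x_S,\xi_i)+3Lc)\big].$$

Average over $i$ and apply (1), noting that $\frac\alpha4\mathbb E[WU^2]\le2Lc\le2Lc\,\mathbb EW$. This yields

$$\mu\,\mathbb E[WD]\le\tfrac\mu2\,\mathbb E[WD]+10Lc\,\mathbb EW,\qquad\text{that is,}\qquad\mathbb E[W(D-20\kappa c)]\le0.$$

The last integrand is negative only where $W=1$, so it is always at least $-20\kappa c$. On the event $D\ge c(40\kappa+\log_2(1/\delta))$ it is at least $20\kappa c/\delta$. This event therefore has probability at most $\delta$. Finally, $c=16\kappa r/m$. □

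**Theorem 1** *Under Assumptions 1–4, let $g>0$ with $g(0)=1$, let $\delta\in(0,1)$, and put $\ell=\log_2(T/\delta)$. For $t=1,\dots,T$, let $x_t$ be the answer to the call with center $x_{t-1}$ and*

$$\alpha_t=\frac{8R}{\mu\,g(t-1)},\qquad m_t\ge512\kappa^2\ell+16\kappa(40\kappa+\ell)\frac{g(t)}{g(t-1)}.$$

*With probability at least $1-\delta$, $\operatorname{dist}(x_t,\mathcal X^*)\le R/g(t)$ for all $t\le T$.*

**Proof** On the event that the bound holds at time $t-1$, apply Lemma 1(b) conditionally, with $r=R/g(t-1)$ and failure probability $\delta/T$. Then sum over $t$. □

**Remark 1** The batchsize is linear in $g(t)/g(t-1)$, whereas the constraint in [1] requires the square of this ratio. The next two subsections show that no further power can be saved.

### 3.2 A Sharp Function with Slack Variables

The idea is visible in the loss $[\theta|y|-v_j]_+$, where $v\ge0$ has very many coordinates and $j$ is a random index. A batch of size $m$ can cancel its loss by raising $m$ coordinates of $v$, at proximal cost proportional to $m\theta^2y^2$. So it shrinks $y$ by a factor of at most $1+m\theta^2$, while a fresh sample still sees the loss $\theta|y|$.

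This example is not sharp, because a dense $v$ can hide the loss from almost every sample. The construction below restores sharpness without helping the batch.

Let $y^*\in\mathbb R^{d_0}$ be a unit vector, let $A$ be symmetric with $I\preceq A\preceq4I$, and set

$$\psi(y)=\|A^{1/2}(y-y^*)\|.$$

Fix $\theta,\rho\in(0,1]$, $B\ge1$ and a sample budget $N$. Put

$$B_1=B+1,\qquad \eta=\frac{\theta^2\rho^2}{8B_1},\qquad\Lambda=\frac{16NB_1^3}{\theta^2\rho^2},\qquad M=\binom{2N}{N}.$$

Choose an integer $n$ so large that

$$n\ge\frac{20NB^2}{\theta^2\rho^2}\qquad\text{and}\qquad\gamma:=\frac{\Lambda}{\eta\sqrt n}\le\frac{\eta}{4B_1\sqrt M}.\tag{2}$$

The variable is $x=(y,v,w)\in\mathbb R^{d_0}\times\mathbb R^n\times\mathbb R^M$. The coordinates $w_J$ are indexed by the $N$-element subsets $J$ of $[2N]$. We take $x_0=0$ and

$$\mathcal X=\mathbb R^{d_0}\times\mathcal V\times\{\|w\|\le\eta\},\qquad\mathcal V=\Big\{v\ge0:\sum_jv_j\le\Lambda\Big\}.$$

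For $\tau\in\mathbb R$ define

$$V(\tau,v)=\tau-\eta+\frac\eta\Lambda\sum_jv_j,\qquad K=\{(\tau,v)\in\mathbb R\times\mathcal V:V(\tau,v)\le0\},\qquad\Delta(\tau,v)=\operatorname{dist}((\tau,v),K).$$

A sample $\xi=(j,k)$ is uniform on $[n]\times[2N]$. Let $\Pi_k$ be the projection that keeps the coordinates $w_J$ with $k\notin J$. The loss is $f(x,\xi)=F(\psi(y),v,w;\xi)$, where

$$F(\tau,v,w;\xi)=\big[\theta\Delta(\tau,v)-v_j\big]_++\Big[\gamma V(\tau,v)-\frac1{\sqrt M}\sum_Jw_J\Big]_++4\|\Pi_kw\|.$$

The second term supplies sharpness when $v$ is dense. Any one batch can switch it off through a coordinate of $w$ that the batch does not see.

**Lemma 2** *This problem satisfies Assumptions 2–4 with $L=9$, $\mu=\theta/4$ and $R=1$. Every loss is nonnegative and vanishes on*

$$\mathcal X^*=\{(y,v,0):(\psi(y),v)\in K\}.$$

*Moreover $x^*:=(y^*,0,0)\in\mathcal X^*$, and $\operatorname{dist}(x,\mathcal X^*)\ge\|y-y^*\|-\eta$ for every $x$.*

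**Proof** The set $K$ is convex and is preserved by decreasing $\tau$. Hence $F$ is convex and nondecreasing in $\tau$, and $f(\cdot,\xi)$ is convex. Since $\psi$ is 2-Lipschitz and $\gamma\le1/2$, the three terms have Lipschitz constants at most $3$, $2$ and $4$.

Denote the displayed set by $\mathcal Z$. All losses vanish on $\mathcal Z$, it contains $x^*$, and its points satisfy $\|y-y^*\|\le\psi(y)\le\eta$. It remains to prove $f(x)\ge\frac\theta4\operatorname{dist}(x,\mathcal Z)$ on $\mathcal X$.

Write $\Delta$ and $V$ for their values at $(\psi(y),v)$. Since $\mathbb E\|\Pi_kw\|^2=\|w\|^2/2$ and $\|\Pi_kw\|\le\|w\|$, we have $\mathbb E\|\Pi_kw\|\ge\|w\|/2$. The second term of $F$ is at least $\gamma[V]_+-\|w\|$. Thus

$$f(x)\ge\mathbb E[\theta\Delta-v_j]_++\gamma[V]_++\|w\|.$$

Suppose $\Delta>0$. If at least half of the $v_j$ are at most $\theta\Delta/2$, the first term is at least $\theta\Delta/4$.

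Otherwise, lower each $v_j$ that exceeds $\theta\Delta/2$ by $\Delta/(2\sqrt n)$. The new vector lies in $\mathcal V$, because $\sqrt n\ge1/\theta$. The move has length at most $\Delta/2$, so the new point is still outside $K$ and has positive $V$. Therefore

$$V>\frac\eta\Lambda\cdot\frac n2\cdot\frac{\Delta}{2\sqrt n}=\frac{\Delta}{4\gamma}.$$

In all cases, $f(x)\ge\frac\theta4\Delta+\|w\|$.

Let $(\tau',v')$ be the projection of $(\psi(y),v)$ onto $K$. Then

$$\tau'=\min\Big\{\psi(y),\ \eta-\frac\eta\Lambda\sum_jv'_j\Big\}\in[0,\psi(y)].$$

The point $y'$ of the segment $[y^*,y]$ with $\psi(y')=\tau'$ satisfies $\|y-y'\|\le\psi(y)-\tau'$. Since $(y',v',0)\in\mathcal Z$, we get $\operatorname{dist}(x,\mathcal Z)\le\Delta+\|w\|$. □

**Lemma 3** *Let $x^+=(y^+,v^+,w^+)$ be the answer to a call with center $z=(y,v,w)$, any stepsize, and batchsize $m\le N$. If $y^+\ne y^*$, there is a unique $s\ge0$ with*

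$$y^+-y^*=(I+sA)^{-1}(y-y^*).\tag{3}$$

*Suppose that $\|z\|\le B$, that $v_j\ge-\theta\rho$ for every sampled $j$, and that $\|y-y^*\|>(1+8N)\rho$. Then $y^+\neq y^*$ and $s\le4\theta^2m$.*

**Proof** Write the subproblem, multiplied by $\alpha$, with an extra variable $\tau$ and the constraint that $\psi$ is at most $\tau$. Since $F$ is nondecreasing in $\tau$, the value $\tau^+=\psi(y^+)$ is optimal. Slater's condition holds, so the constraint has a multiplier $\beta\ge0$.

Optimality in the first block gives $y-y^+\in\beta\,\partial\psi(y^+)$. If $y^+\ne y^*$, this is (3) with $s=\beta/\tau^+$. Optimality in the other variables, together with $F\ge0$, gives

$$\beta(\tau-\tau^+)\le\alpha F(\tau,v',w';S)+\langle v^+-v,v'-v^+\rangle+\langle w^+-w,w'-w^+\rangle\tag{4}$$

for all $\tau\in\mathbb R$, $v'\in\mathcal V$ and $\|w'\|\le\eta$. We will choose a point with $F=0$, which removes $\alpha$ from this inequality.

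The proximal map is firmly nonexpansive and fixes $x^*$, so

$$\|x^+-x^*\|^2+\|x^+-z\|^2\le\|z-x^*\|^2\le B_1^2.$$

In particular $\tau^+\le2B_1$ and $\|v^+\|\le B_1$. Set

$$\tau_0=\max\{\tau^+,\rho\},\qquad\tau=2\tau_0\le4B_1,\qquad\omega=\frac{4NB_1}{\Lambda}=\frac{\theta^2\rho^2}{4B_1^2}.$$

Let $\Phi$ be the nonexpansive map that replaces each sampled coordinate of a vector in $\mathbb R^n$ by its maximum with $\theta\tau$. Choose $J$ containing every sampled $k$, and take

$$v'=\Phi((1-\omega)v^+),\qquad w'=\eta e_J.$$

Then $\sum_jv_j'\le(1-\omega)\Lambda+N\tau\le\Lambda$, so $v'\in\mathcal V$. Since $(0,v')\in K$, both $\Delta(\tau,v')$ and $V(\tau,v')$ are at most $\tau$. For every sample in $S$, the first term of $F$ vanishes by the choice of $v'$, the second by (2), and the third by the choice of $J$.

We have $\|v'-\Phi(v^+)\|\le\omega B_1$ and $\|w'-w^+\|\le2\eta$. Summing over the distinct sampled indices $j$, (4) gives

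$$\begin{aligned}
\beta\tau_0&\le\sum_j(v_j^++\theta\rho)\,[\theta\tau-v_j^+]_++\omega B_1^2+2\eta B_1\\
&\le\frac{m\theta^2(\tau+\rho)^2}4+\frac{\theta^2\rho^2}2\ \le\ \frac{11}4m\theta^2\tau_0^2.
\end{aligned}\tag{5}$$

Hence $\beta\le4m\theta^2\tau_0$. If $\tau^+\le\rho$, then $\|y-y^*\|\le\tau^++2\beta\le(1+8N)\rho$, contrary to the hypothesis. So $\tau_0=\tau^+>0$ and $s\le4\theta^2m$. □

**Remark 2** Lemma 3 already settles the plain proximal point method. Take $d_0=1$, $A=1$, $B=2$ and $\rho=e^{-4N}/(2+8N)$. The iterates stay in $\mathcal X$ and within distance $1$ of $x^*$. By induction, for all stepsizes and all realizations with $\sum_t m_t\le N$,

$$\operatorname{dist}(x_T,\mathcal X^*)\ge\tfrac12\prod_{t=1}^T(1+4\theta^2m_t)^{-1}.$$

Here $\kappa=36/\theta$, so this has the same form as Lemma 1(a) for every batchsize, including $m_t=1$.

### 3.3 Lower Bound for Adaptive Methods

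Extrapolation could undo a scalar contraction. To prevent this, we give $A$ several eigenvalues and hide its eigenspaces.

Let $n_0=20(T+1)^2$ and $d_0=(T+1)n_0$. Split $\mathbb R^{d_0}$ into $T+1$ orthogonal subspaces of dimension $n_0$, pick a unit vector in each, and apply a Haar-distributed orthogonal map. Denote the resulting projectors and vectors by $\Omega=(P_i,b_i)_{i=0}^T$. Set

$$\lambda_i=\frac{5+3\cos(i\pi/T)}2\in[1,4],\qquad A=\sum_i\lambda_iP_i,\qquad y^*=\frac1{\sqrt{T+1}}\sum_ib_i.$$

Run a method with $T$ calls and at most $N$ samples on the problem of Section 3.2. Let $\zeta_t$ and $y_t$ be the $y$-components of the $t$-th center and answer, and let $\zeta_{T+1}$ be that of the output. Call the run *alive at time $t$* if $y_1,\dots,y_t\ne y^*$. In that case (3) defines $s_1,\dots,s_t$.

**Lemma 4** *Let $c_T=(2\cdot3^T\sqrt{T+1})^{-1}$. With probability at least $9/10$, at every time $t\in\{0,\dots,T\}$ at which the run is alive,*

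$$\|\zeta_{t+1}-y^*\|\ge c_T\prod_{l\le t}(1+4s_l)^{-1}.$$

**Proof** Condition on the seed and on the sequence of samples. Both are independent of $\Omega$.

*Step 1: the revealed subspaces.* Let $\mathcal R_0=\{0\}$ and

$$\mathcal R_t=\Big\{\frac{\lambda\,\pi(\lambda)}{\prod_{l\le t}(1+s_l\lambda)}:\ \pi\text{ a polynomial of degree}<t\Big\}.$$

Start from $\mathcal W_0=\mathcal E_0=\{0\}$. If the run is alive at time $t$, let $u$ be the component of $\zeta_{t+1}$ orthogonal to $\mathcal E_t$, and put

$$\mathcal W_{t+1}=\mathcal W_t+\operatorname{span}\{P_0u,\dots,P_Tu\}.$$

If $t<T$ and the run is still alive at time $t+1$, put

$$\mathcal E_{t+1}=\mathcal W_{t+1}+\{\varphi(A)y^*:\varphi\in\mathcal R_{t+1}\}.$$

These spaces increase with $t$, each $\mathcal W_t$ is invariant under all $P_i$, and $\dim\mathcal E_t\le T(T+2)$. By construction,

$$\zeta_{t+1}\in\mathcal W_{t+1}+\varphi(A)y^*\quad\text{for some }\varphi\in\mathcal R_t.\tag{6}$$

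By (3), $y_{t+1}=(I+s_{t+1}A)^{-1}(\zeta_{t+1}+s_{t+1}Ay^*)$, which lies in $\mathcal E_{t+1}$.

*Step 2: conditional invariance.* Let $\Theta_t$ record the $t$-th answer, its distance to $\mathcal X^*$, whether the run is alive, and, if it is, $(s_t,\mathcal W_t,\mathcal E_t)$. Let $G_t$ be the group of orthogonal maps fixing $\mathcal E_t$ pointwise. We claim that, while the run is alive, the law of $\Omega$ given $\Theta_1,\dots,\Theta_t$ is $G_t$-invariant.

This holds for $t=0$. Assume it for some $t<T$ and condition on $\Theta_1,\dots,\Theta_t$, which fixes the next call. Let $H\subseteq G_t$ be the subgroup that also fixes $u$, and hence $\zeta_{t+1}$. Replacing $\Omega$ by $O\Omega$ with $O\in H$ replaces $y_{t+1},\mathcal W_{t+1},\mathcal E_{t+1}$ by their images under $O$. It leaves the rest of $\Theta_{t+1}$ unchanged. So $\Theta_{t+1}$ is an $H$-equivariant function of an $H$-invariant random element.

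Consequently, if $\nu_\vartheta$ is a conditional law of $\Omega$ given $\Theta_{t+1}=\vartheta$, then so is the Haar average $\int_H(O^{-1})_\#\nu_{O\vartheta}\,dO$. This average is invariant under the stabilizer of $\vartheta$ in $H$. The stabilizer contains $G_{t+1}$, because $\mathcal E_{t+1}$ contains $\mathcal E_t$, $u$, $\mathcal W_{t+1}$ and $y_{t+1}$. The claim follows.

*Step 3: the spaces $\mathcal W_t$ capture little of $y^*$.* The vectors $P_iu$ are orthogonal to each other and to $\mathcal W_t$. With the convention $0/0=0$,

$$\|P_{\mathcal W_{t+1}}b_i\|^2-\|P_{\mathcal W_t}b_i\|^2=\frac{\langle b_i,u\rangle^2}{\|P_iu\|^2}.$$

Suppose $u\ne0$. By Step 2, the conditional mean of this ratio is unchanged if $u$ is replaced by an independent standard Gaussian vector $\tilde u$ in $\mathcal E_t^\perp$.

Given $\Omega$, the space $Y=\operatorname{range}(P_i)\cap\mathcal E_t^\perp\cap b_i^\perp$ has dimension at least $19(T+1)^2$. We have $\|P_i\tilde u\|\ge\|P_Y\tilde u\|$. Moreover $P_Y\tilde u$ is a standard Gaussian vector in $Y$, independent of $\langle b_i,\tilde u\rangle$, whose variance is at most $1$. So the mean of the ratio is at most

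$$\frac1{\dim Y-2}\le\frac1{18(T+1)^2}.$$

Sum over $t$ and $i$ and apply Markov's inequality. With probability at least $1-\frac{2}{27}>\frac9{10}$, every $\mathcal W_t$ that is defined satisfies $\|P_{\mathcal W_t}b_i\|^2\le3/4$ for all $i$.

*Step 4: polynomial approximation.* On this event, the projections of the $b_i$ onto $\mathcal W_{t+1}^\perp$ are mutually orthogonal and have norm at least $1/2$. By (6),

$$\|\zeta_{t+1}-y^*\|\ge\frac{\max_i|1-\varphi(\lambda_i)|}{2\sqrt{T+1}}.$$

We can write $1-\varphi(\lambda)=p(\lambda)/\prod_{l\le t}(1+s_l\lambda)$ with $\deg p\le T$ and $p(0)=1$. The $\lambda_i$ are the extremal points of the Chebyshev polynomial $C_T$ transported to $[1,4]$, and the values at $0$ of their Lagrange basis polynomials alternate in sign. Interpolation therefore gives

$$1=|p(0)|\le C_T(5/3)\max_i|p(\lambda_i)|\le3^T\max_i|p(\lambda_i)|.$$

Since $\lambda_i\le4$, the lemma follows. □

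**Theorem 2** *Fix $L,\mu,R>0$ with $\kappa\ge36$, a number $B\ge1$, and integers $N\ge T\ge1$. There are a dimension $d$, a closed convex set $\mathcal X\subseteq\mathbb R^d$ and a point $x_0\in\mathcal X$ with the following property. For every $B$-bounded method that makes $T$ calls with at most $N$ samples in total, there is a problem satisfying Assumptions 1–4 on which, with probability at least $3/4$,*

$$\operatorname{dist}(\hat x,\mathcal X^*)\ \ge\ R\prod_{t=1}^T\frac1{18\,(1+144^2\,m_t/\kappa^2)}.$$

*Here $m_t$ are the batchsizes the method actually chooses. The losses are nonnegative and vanish on $\mathcal X^*$. The bound also holds with distance feedback.*

**Proof** By scaling, take $L=9$ and $R=1$. Use the random problem above with

$$\theta=\frac{36}\kappa,\qquad\rho=\frac{c_T}{2+8N}\Big(1+\frac{16\theta^2N}T\Big)^{-T}.$$

Put $r_t=c_T\prod_{l\le t}(1+16\theta^2m_l)^{-1}$. The AM–GM inequality gives $r_t\ge r_T\ge(2+8N)\rho$.

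A center of norm at most $B$ has at most $B^2/(\theta\rho)^2$ coordinates with $v_j<-\theta\rho$. Each batch is drawn after its center is chosen. By (2), with probability at least $19/20$ no call samples such a coordinate. Intersect this event with that of Lemma 4. The intersection has probability more than $3/4$.

On the intersection, we show by induction that the run is alive at time $t$ and that $s_l\le4\theta^2m_l$ for all $l\le t$. This is trivial for $t=0$. If it holds at time $t$, Lemma 4 gives

$$\|\zeta_{t+1}-y^*\|\ge r_t>(1+8N)\rho.$$

For $t<T$, Lemma 3 then gives the statement at time $t+1$. For $t=T$, Lemma 2 and $\eta\le\rho$ give

$$\operatorname{dist}(\hat x,\mathcal X^*)\ge r_T-\eta\ge r_T/2.$$

This is the stated bound, since $c_T/2\ge18^{-T}$ and $16\theta^2=144^2/\kappa^2$. The set $\mathcal X$ does not depend on $\Omega$, and averaging yields a fixed $\Omega$ for which the probability is at least $3/4$. □

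**Remark 3** The dimension above is exponential in $N$ only in order to handle unbounded stepsizes. If all stepsizes are at most $\bar\alpha$, delete $w$ and replace the second condition in (2) by $\gamma\le\min\{1/2,\ \theta^2\rho^2/(4\bar\alpha B_1)\}$. Lemma 2 is unaffected. The right side of (5) gains the term $\alpha\gamma\tau\le\theta^2\rho^2$, so $\beta\le4m\theta^2\tau_0$ still holds. The dimension is then polynomial in $N,B,\bar\alpha,\kappa$ and $1/\rho$.

**Optimal Number of Samples**

Let $N^*(T,\varepsilon)$ be the least $N$ with the following property. For some $B$ independent of the dimension, a $B$-bounded method with $T$ calls and at most $N$ samples achieves $\operatorname{dist}(\hat x,\mathcal X^*)\le\varepsilon$ with probability at least $1/2$, on every problem satisfying Assumptions 1–4 in every dimension.

**Theorem 3** *Let $\kappa\ge36$ and $Q:=(R/\varepsilon)^{1/T}\ge36$. There are absolute constants $c_1,c_2>0$ such that*

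$$c_1\,\kappa^2TQ\ \le\ N^*(T,\varepsilon)\ \le\ c_2\,\kappa^2TQ\Big(1+\frac{\log T}{\min\{\kappa,Q\}}\Big).$$

*With distance feedback, $N^*(T,\varepsilon)=\Theta(\kappa^2TQ)$.*

**Proof** A success event of probability $1/2$ meets the event of Theorem 2. By AM–GM,

$$Q\le18\Big(1+\frac{144^2N}{\kappa^2T}\Big).$$

Since $Q\ge36$, this gives $N\ge\kappa^2TQ/(36\cdot144^2)$, with or without feedback.

For the upper bound, apply Theorem 1 with $g(t)=Q^t$ and $\delta=1/2$.

With feedback, apply Lemma 1(a) at each step with $m=\lceil16\kappa^2Q\rceil$. Take $r=R$ at the first step and the reported distance afterwards. If a reported distance is zero, output that point. The expected final distance is at most $R(2Q)^{-T}\le\varepsilon/2$, and Markov's inequality applies.

In both methods a step moves the iterate by at most $\alpha_tL$, so they are $B$-bounded with $B$ depending only on $\kappa$ and $T$. □

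The regimes considered in [1] can now be read off. All statements below concern the worst case in the model of Theorem 3.

**Constant Batchsize**

If $m_t\le m$ with $m$ independent of $T$, Theorem 2 leaves an error of at least $R\,[18(1+144^2m/\kappa^2)]^{-T}$. No choice of stepsizes or momentum then gives a super-linear guarantee. More generally, $TQ=\log(R/\varepsilon)\cdot Q/\log Q$, so a budget of $O(\kappa^2\log(R/\varepsilon))$ samples forces $T=\Omega(\log(R/\varepsilon))$.

**Super-linear $(t+1)^t$**

For $R/\varepsilon=(T+1)^T$ we have $Q=T+1$, so $N^*$ lies between $\Omega(\kappa^2T^2)$ and $O(\kappa^2T^2\log T)$. In particular it is $o(\kappa^2\log^2(R/\varepsilon))$. Up to a constant in the exponent, this is the fastest rate available with $\kappa^2\operatorname{polylog}(R/\varepsilon)$ samples. Indeed, such a budget forces $Q\le\operatorname{polylog}(R/\varepsilon)$, and hence

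$$T=\Omega\Big(\frac{\log(R/\varepsilon)}{\log\log(R/\varepsilon)}\Big).$$

**Super-linear $2^{t^2}$**

For $T=\sqrt{\log_2(R/\varepsilon)}$ we have $Q=2^T$, so

$$N^*(T,\varepsilon)=\kappa^2\,2^{(1+o(1))\sqrt{\log_2(R/\varepsilon)}}.$$

A cost exponential in $\sqrt{\log(R/\varepsilon)}$, as found in [1], is thus unavoidable with this many proximal steps. Theorem 3 determines the constant in the exponent, and equal batchsizes attain it.

[1] *Stochastic Model-based Algorithm can be Accelerated by Minibatching for Sharp Functions.* Note dated September 2, 2021.

[2] Ferris, M. C. "Finite termination of the proximal point algorithm." *Mathematical Programming* 50 (1991).

[3] Davis, D., D. Drusvyatskiy, and V. Charisopoulos. "Stochastic algorithms with geometric step decay converge linearly on sharp functions." arXiv:1907.09547.

[4] Chadha, K., G. Cheng, and J. C. Duchi. "Accelerated, optimal, and parallel: some results on model-based stochastic optimization." arXiv:2101.02696.

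[5] Woodworth, B., and N. Srebro. "Tight complexity bounds for optimizing composite objectives." *NeurIPS* (2016).

[6] Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan. "Learnability, stability and uniform convergence." *JMLR* 11 (2010).

[7] Feldman, V. "Generalization of ERM in stochastic convex optimization: the dimension strikes back." *NeurIPS* (2016).

[8] Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. "Query lower bounds for log-concave sampling." arXiv:2304.02599.

[9] Wang, J., W. Wang, and N. Srebro. "Memory and communication efficient distributed stochastic optimization with minibatch-prox." *COLT* (2017).

[10] Deng, Q., and W. Gao. "Minibatch and momentum model-based methods for stochastic weakly convex optimization." arXiv:2106.03034.

[11] Klochkov, Y., and N. Zhivotovskiy. "Stability and deviation optimal risk bounds with convergence rate $O(1/n)$." arXiv:2103.12024.

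[12] Nguyen-Cung, T., and B. T. Nguyen. "Algorithmic stability I: concentration in Hilbert space." arXiv:2611.39677.

[13] Feldman, V., and J. Vondrák. "Generalization bounds for uniformly stable algorithms." *NeurIPS* (2018).

[14] Bertsekas, D. P. "Stochastic optimization problems with nondifferentiable cost functionals." *Journal of Optimization Theory and Applications* 12 (1973).

[15] Pinelis, I. "Optimum bounds for the distributions of martingales in Banach spaces." *Annals of Probability* 22 (1994).
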